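# Learning discrete categorial grammars from structures: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Besombes and Marion that discrete categorial grammars are identifiable from positive structured examples, incrementally and in quadratic time. The proof needs one lemma: a structure with one unknown word has at most one parse. This lemma holds because a finite forest with an edge has two vertices of degree one. It follows that the inference algorithm returns the target grammar itself, up to renaming.

**Keywords and phrases.** Categorial grammar, identification in the limit, reversibility, dependency tree.

**Mathematics Subject Classification.** 68Q32, 68T50, 03B47.

## 1. Introduction

Buszkowski and Penn [6] showed how to infer a categorial grammar from functor-argument structures by unification. Kanazawa [10] proved that grammars with at most $k$ types per word are learnable from such structures in the sense of Gold [9]. Besombes and Marion [5] replaced the bound $k$ by a condition called discreteness, and proved that discrete grammars are learnable by a quadratic algorithm. Discreteness is a form of the reversibility studied by Angluin [2] for automata and by Sakakibara [12] for context-free grammars. Related results concern tree automata [8, 11] and dependency grammars [3].

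The proof in [5] follows the orientation of parse trees. One induction handles subtrees (Lem. 5.2), and a second, with four cases, handles contexts (Thm. 5.5). A context is then built recursively for every subtype of the target (Sect. 7.1). A third induction, on types, produces a substitution from the target to the guess (Lem. 7.1).

We remove these four steps by forgetting the orientation. A parse is a labeling of the edges of an unrooted tree, and discreteness says that two parses cannot disagree on exactly one edge at a vertex. Subtrees and contexts then become the same object, a tree with one unconstrained vertex, and Lemma 4.1 treats both at once. The characteristic sample is obtained by exchanging subtrees, and only primitive types ever have to be compared.

The algorithm is that of [5], and the first step in the proof of Theorem 5.1 is the usual invariant of merging algorithms [2, 6]. The reading of structures as dependency trees is classical, and is mentioned in [5, Rem. 3.1]. Samples that use every rule are the representative samples of [4]. Comparing subtrees through shared contexts is the standard device of reversible and distributional learning [2, 7]. Our contribution is the forest argument and the direct proof that it allows. No result on learning is assumed.

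Sections 2 and 3 contain the definitions, and Sections 4 and 5 the proof. Section 6, which the proof does not use, settles an ambiguity of [5] about the type $s$.

## 2. Categorial grammars

Fix a finite vocabulary $\Sigma$ of *letters*, an infinite set $\mathit{Var}$ of *primitive types*, and a symbol $s\notin \mathit{Var}$. The *flat types* are given by
$$A ::= s \mid a \mid a\backslash A \mid A/a \qquad (a\in \mathit{Var}).$$
A *flat grammar* is a finite set of *entries* $\alpha\mapsto A$, where $\alpha$ is a letter and $A$ is a flat type. Inclusion of grammars means plain inclusion of sets.

A *clash* is a pair of entries
$$\alpha\mapsto A[a],\qquad \alpha\mapsto A[b]$$
which are identical except at one position, where they carry distinct primitive types $a$ and $b$. A grammar is *discrete* if it is flat and contains no clash.

**Remark 2.1.** All arguments in a flat type are primitive, as the proofs of [5] require. One may instead count $s$ as primitive, both in arguments and in clashes. Proposition 6.1 shows that our theorem covers this convention too.

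## 3. FA-structures

### 3.1. Parses and labelings

An *FA-structure*, or simply a *structure*, is a letter, or a tree $/(f,g)$ or $\backslash(g,f)$ where $f$ and $g$ are structures. In both cases the root of $f$ is a *functor node* and the root of $g$ is an *argument node*.

A *parse* of a structure in a grammar $G$ gives a type to each node, subject to three conditions.

1. The root has type $s$.
2. If a node has type $B$ and its argument child has type $A$, then its functor child has type $B/A$ or $A\backslash B$, according to the symbol at the node.
3. If a leaf $\alpha$ has type $A$, then $\alpha\mapsto A$ belongs to $G$.

We write $FA(G)$ for the set of structures that have a parse in $G$, and $L(G)$ for the set of words read on their leaves.

A *labeling* $\lambda$ of a structure, or of a list of structures, is a map from its argument nodes to $\mathit{Var}$. Conditions 1 and 2 extend it uniquely to all nodes, from the root down. Let $\mathit{Lex}(\lambda)$ be the set of entries obtained at the leaves.

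In a parse in a flat grammar all types are flat, so argument nodes have primitive types. Hence *the parses in a flat grammar $G$ are the labelings $\lambda$ with $\mathit{Lex}(\lambda)\subseteq G$*.

### 3.2. Dependency trees

The *head* of a node is the leaf reached from it by always descending to the functor child. The *dependency tree* of a structure $f$ is an undirected graph whose vertices are the leaves of $f$. It has one edge for each argument node $u$, joining the head of $u$ to the head of the sibling of $u$. It is a tree, since each inner node of $f$ joins the trees of its two children by one edge. A labeling of $f$ is thus a labeling of these edges, and it has the following property.

> **(D)** The type of a leaf $\ell$ is a pattern that depends only on $f$ and $\ell$, with one slot for each edge at $\ell$. Each slot holds the label of its edge.

Indeed, the nodes with head $\ell$ form a path from $\ell$ up to a node $r$, which is the root or an argument node. The type of $\ell$ is obtained from that of $r$ by attaching the labels of the argument nodes that hang off this path. These nodes, together with $r$ if it is not the root, are exactly the edges at $\ell$.

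## 4. Discrete categorial grammars

Let $\diamond$ be a new letter, which stands for an unknown word.

**Lemma 4.1.** *Let $H$ be a discrete grammar and $f$ a structure with at most one leaf $\diamond$. At most one labeling of $f$ gives an entry of $H$ to every leaf other than $\diamond$.*

*Proof.* Suppose there are two. The edges of the dependency tree on which they differ form a nonempty finite forest. So at least two vertices meet exactly one of these edges, and one of the two is not $\diamond$. By (D), its two entries form a clash in $H$, a contradiction. □

Cutting a structure at an argument node $u$ writes it as $c_u[t_u]$. Here $t_u$ is the *subtree* at $u$, and the *context* $c_u[\diamond]$ is the structure with this subtree replaced by $\diamond$.

**Corollary 4.2.** *Let $H$ be discrete. Every structure in $FA(H)$ has a unique parse in $H$. In these parses, two argument nodes with the same context, or with the same subtree, have the same label.*

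*Proof.* The first claim is Lemma 4.1 without $\diamond$. A parse of $c_u[t_u]$ induces labelings of $c_u[\diamond]$ and of $/(\diamond,t_u)$. Each retains the label of $u$ and the entries at the leaves other than $\diamond$. By Lemma 4.1, the first depends only on $c_u$ and the second only on $t_u$. □

## 5. Discrete grammars are learnable

An algorithm $I$ *identifies* a grammar $G$ if, for every enumeration $f_1,f_2,\dots$ of $FA(G)$, we have $L(I(f_1,\dots,f_n))=L(G)$ for all large $n$. A class is *identifiable from FA-structures* if one algorithm identifies all its members. A *sample* is a finite list of structures. Enumerations and samples may contain repetitions.

### 5.1. Characteristic samples

Let $G$ be a discrete grammar, and let $\gamma$ be the labeling given by the parses in $G$. We assume that every entry of $G$ is used in some parse, since deleting the others affects neither $FA(G)$ nor discreteness.

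Choose a finite set $R\subseteq FA(G)$ whose parses use all the entries of $G$. The *characteristic sample* is
$$C=R\ \cup\ \{\,c_u[t_v] : u,v \text{ are argument nodes of } R \text{ and } \gamma(u)=\gamma(v)\,\}.$$
It is finite. It is contained in $FA(G)$, because the parses of $c_u$ and $t_v$ agree at the node where they are joined.

### 5.2. The inference algorithm

> **Algorithm** *infer* [5]
>
> **Input:** a sample $S$.
>
> Let $\lambda$ give pairwise distinct labels to the argument nodes of $S$.
>
> **While** $\mathit{Lex}(\lambda)$ contains a clash $\alpha\mapsto A[a]$, $\alpha\mapsto A[b]$, merge $a$ and $b$: replace the newer of these labels by the older one everywhere.
>
> **Output:** $\mathit{Lex}(\lambda)$.

Each merge removes a label, so the algorithm stops. Its output is discrete, and the final $\lambda$ parses all of $S$ in it.

**Theorem 5.1.** *If $C\subseteq S\subseteq FA(G)$, then $\mathit{infer}(S)$ is $G$ up to a renaming of primitive types, whatever the order of the merges. Hence discrete categorial grammars are identifiable from FA-structures.*

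*Proof.* *Every merge is correct.* Initially $\lambda$ is injective, so $\gamma=\sigma\circ\lambda$ on $S$ for some map $\sigma:\mathit{Var}\to\mathit{Var}$. Applying $\sigma$ to a clash $\alpha\mapsto A[a]$, $\alpha\mapsto A[b]$ of $\mathit{Lex}(\lambda)$ gives two entries of $G$, which would clash if $\sigma(a)\ne\sigma(b)$. So $\sigma(a)=\sigma(b)$, and the merge preserves the equation $\gamma=\sigma\circ\lambda$. From now on $\lambda$ is the final labeling, and $H=\mathit{Lex}(\lambda)$. We have shown that $\lambda(u)=\lambda(v)$ implies $\gamma(u)=\gamma(v)$.

*No merge is missing on $R$.* Let $u,v$ be argument nodes of $R$ with $\gamma(u)=\gamma(v)$. Then $S$ contains $c_u[t_v]$. The node $w$ at which its two parts are joined has the context of $u$ and the subtree of $v$. Corollary 4.2, applied to $H$, gives
$$\lambda(u)=\lambda(w)=\lambda(v).$$

*The output is $G$.* By these two steps, we can rename the primitive types of $H$ so that $\lambda=\gamma$ on $R$. Since $R$ uses every entry of $G$, we get $G\subseteq H$. So $\gamma$ and $\lambda$ both parse $S$ in $H$, and by Corollary 4.2 they agree on all of $S$. Thus $H=\mathit{Lex}(\lambda)\subseteq G$, and $H=G$.

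Finally, every enumeration of $FA(G)$ contains the finite set $C$ after finitely many steps. □

**Proposition 5.2.** *The algorithm can be run incrementally, keeping only its current grammar. On a sample with $n$ nodes, its total running time is $O(n^2)$ on a unit-cost RAM.*

*Proof.* Merges can be performed on the entries directly. When a new example arrives, give it fresh labels, add its entries, and resume the loop. Earlier merges do not involve the fresh labels, so this is a run of *infer* on the enlarged sample.

There are at most $n$ merges and at most $n$ examples, hence at most $2n$ searches for a clash. By (D), each argument node fills two slots, so the grammar always has size $O(n)$ and a merge costs $O(n)$. It remains to search for a clash in time $O(n)$.

We use radix sort, which orders words of total length $O(n)$ over an alphabet of $O(n)$ consecutive integers lexicographically in time $O(n)$ [1, Sect. 3.2]. Write each entry as a word: its letter, then its type in prefix notation. A clash is a pair of words $paq$, $pbq$ with $a\neq b$ primitive. By sorting the words and comparing neighbors, number their distinct prefixes. Number the suffixes likewise, using the reversed words. For each occurrence of a primitive type $a$ in a word $paq$, form the triple (number of $p$, number of $q$, $a$), and sort these triples. There is a clash exactly when two consecutive triples differ in the last component only. □

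**Remark 5.3.** The incremental guesses are eventually constant, names included. Once $C$ has appeared, $\lambda$ and $\gamma$ partition the argument nodes in the same way, and each class bears the initial label of its oldest node.

### 5.3. An example

**Example 5.4.** We shorten the running example of [5], which comes from [10]:
$$\mathit{John}\mapsto x,\qquad \mathit{swims}\mapsto x\backslash s,\ z,\qquad \mathit{fast}\mapsto z\backslash(x\backslash s),\ z\backslash z.$$
The structures are $f_k=\backslash(\mathit{John},t_k)$ for $k\ge0$, where $t_0=\mathit{swims}$ and $t_{k+1}=\backslash(t_k,\mathit{fast})$. The dependency tree of $f_2$ is the path *swims*, *fast*, *fast*, *John*, with edge labels $z,z,x$.

The set $R=\{f_0,f_2\}$ uses every entry. Putting either subtree of type $z$ of $f_2$ into the context of the other gives $f_1$ and $f_3$. So the grammar is recovered from any sample of its structures that contains $f_0,f_1,f_2,f_3$.

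## 6. The type $s$ as an argument

In [5], $s$ is declared not to be primitive, yet the definition of flatness by ranks allows it as an argument. The proofs there treat every argument as primitive (see the proof of Thm. 5.5). We show that the theorem holds under either convention that makes this true, and fails otherwise.

In this section, arguments range over $\mathit{Var}\cup\{s\}$. An *extended clash* is defined like a clash, with $a,b\in\mathit{Var}\cup\{s\}$.

**Proposition 6.1.** *If $G$ has no extended clash, then $FA(G)=FA(G')$ for a grammar $G'$ that is discrete in the sense of Section 2. Hence infer identifies $G$.*

*Proof.* The *result* of a type is the symbol left when all its arguments are removed. To form $G'$, replace $s$ throughout $G$ by a new primitive type $z$. Then, for each entry with result $z$, add a copy with result $s$.

Replacing $z$ by $s$ sends clashes of $G'$ to extended clashes of $G$, and parses in $G'$ to parses in $G$. So $G'$ is discrete and $FA(G')\subseteq FA(G)$. Conversely, take a parse in $G$ and relabel its argument nodes of type $s$ by $z$. This labeling is a parse in $G'$. □

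**Proposition 6.2.** *If $s$ may be an argument and only clashes between elements of $\mathit{Var}$ are forbidden, the resulting class is not identifiable from FA-structures.*

*Proof.* For $n\ge0$, let $G_n$ consist of the entries
$$\mathsf e\mapsto s,\ y,\qquad \mathsf c\mapsto s/q_0,\ y/q_0,\qquad \mathsf b\mapsto p_0,$$
$$\mathsf d\mapsto (p_{i+1}/p_i)/s,\ (q_i/q_{i+1})/s\quad(0\le i<n),\qquad \mathsf d\mapsto (q_i/p_i)/y\quad(0\le i\le n).$$
Let $G_\infty$ consist of
$$\mathsf e\mapsto s,\qquad \mathsf c\mapsto s/q,\qquad \mathsf b\mapsto p,\qquad \mathsf d\mapsto (q/p)/s,\ (p/q)/s.$$
None of these grammars has a clash between elements of $\mathit{Var}$.

Write $fg$ for $/(f,g)$, associating to the left. In $G_n$, the types $s$ and $y$ are derived by the same structures. If $t$ is one of them, then $\mathsf d\,t$ acts on its argument by one of the steps $p_i\to p_{i+1}$, $p_i\to q_i$, $q_{i+1}\to q_i$. The paths from $p_0$ to $q_0$ have lengths $1,3,\dots,2n+1$. Hence $FA(G_n)$ is the least set that contains $\mathsf e$ and is closed under
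$$t_1,\dots,t_k\ \longmapsto\ \mathsf c\,(\mathsf d\,t_1(\cdots(\mathsf d\,t_k\,\mathsf b)\cdots))$$
for odd $k\le 2n+1$. The set $FA(G_\infty)$ has the same description with all odd $k$, so it is the increasing union of the sets $FA(G_n)$.

The word $\mathsf c(\mathsf{de})^{2n+3}\mathsf b$ lies in $L(G_\infty)$. It does not lie in $L(G_n)$, since its single $\mathsf c$ forces every $t_j$ to be $\mathsf e$, and so $k=2n+3$.

We finish with Gold's argument [9]. Suppose that $I$ identifies every $G_n$, and list $FA(G_\infty)$ as $g_1,g_2,\dots$. Build a sequence in stages. At stage $j$, append $g_j$, and choose $n$ such that the sequence so far lies in $FA(G_n)$. Then append an enumeration of $FA(G_n)$ term by term, until $I$ guesses the language $L(G_n)$. Every stage ends, because $I$ identifies $G_n$. The result is an enumeration of $FA(G_\infty)$ on which $I$ is wrong infinitely often. □
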